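# On the Exact Sample Complexity of ℓ₁ Recovery from Highly Undersampled Gaussian Modulo Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Modulo compressed sensing seeks a sparse vector $x\in\mathbb R^N$ from the fractional parts of $m$ linear measurements. Its counterpart of basis pursuit is a mixed integer linear program (MILP), whose sample complexity was left open by Prasanna, Sriram and Murthy. We determine it, with the exact leading constant, for standard Gaussian matrices as $m\to\infty$ and $m/N\to0$. For a given signal with $s$ nonzero entries of any amplitude, the transition is at $m=2\kappa(x)\log(N/m)$, where $\kappa(x)$ is explicit and lies between $\max\{s,12\|x\|_1^2\}$ and $s+12\|x\|_1^2$. For uniform recovery of all $s$-sparse signals of norm at most a fixed $\sigma$, it is at $m=C(\sigma)s\log(N/m)$, where $C(\sigma)$ is explicit, tends to $2e$ as $\sigma\to0$, and grows as $24\sigma^2$. Above these thresholds, the unmodified MILP is stable under small adversarial noise. Below them, every convex objective invariant under signed permutations fails. Finally, when $m$ and $s$ are proportional to $N$, we show that folding leaves the Donoho–Tanner transition unchanged up to a positive amplitude that depends on $s/N$.**

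***Index Terms*—Modulo compressed sensing, ℓ₁ recovery, mixed integer linear program, phase transition.**

## I. Introduction

A self-reset analog to digital converter avoids saturation by recording its input modulo a fixed range [2]. When the inputs are linear measurements of a sparse vector, the resulting inverse problem is called modulo compressed sensing (modulo-CS). The decoder must find both the vector and the integer lost from each measurement.

Shah and Hegde [3] analyzed alternating minimization for measurements confined to two periods. Musa, Jung and Goertz [4] proposed message passing under a Bernoulli–Gaussian prior. Approximate recovery guarantees are available for consistent reconstruction from periodic quantizers [5] and for estimators designed for general nonlinear observations [6], [7].

Prasanna, Sriram and Murthy [1] proved that $2s+1$ modulo measurements identify every $s$-sparse vector, whatever its amplitude. As a decoder, they proposed minimizing the ℓ₁ norm over the signal and the lost integers, which is an MILP. In their experiments, it matched unfolded basis pursuit for weak signals and deteriorated for stronger ones. They left open its sample complexity and its behavior under noise. Their guarantee for it requires an integer range space property (IRSP), which, as we note in Section II, no matrix of full row rank satisfies.

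Without folding, the Gaussian sample complexity is given by the theory of Donoho and Tanner [8], [9]. As $m/N\to0$, a given signal needs $2s\log(N/m)$ measurements, and $2es\log(N/m)$ suffice for all signals. That theory concerns a convex program, whereas the feasible set of the MILP is an infinite union of affine spaces.

We obtain the corresponding results for the MILP. Throughout, the modulus is one and the matrix has independent $\mathcal N(0,1)$ entries. Let $\gamma\sim\mathcal N(0,1)$, let $|t|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$, and put $\phi(r)=\mathbb E|r\gamma|_{\mathbb T}^2$. Define

$$\kappa(x)=\sup\left\{\frac{\|u\|_1^2}{\phi(\|u\|_2)}:\ u\ne0,\ |u_i|\le|x_i|\text{ for all }i\right\},\tag{1}$$

$$C(\sigma)=\inf_{\beta>0}\frac{1+2\beta\sigma^2}{\Lambda(\beta)},\qquad \Lambda(\beta)=-\log\mathbb E\,e^{-\beta|\sigma\gamma|_{\mathbb T}^2}.\tag{2}$$

Our contributions are as follows. The first three hold as $m\to\infty$ and $m/N\to0$.

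1) Recovery of a given signal has a sharp threshold at $m=2\kappa(x)\log(N/m)$, with no restriction on amplitudes or on the number of folds (Theorem 1).
2) For each fixed $\sigma$, recovery of all $s$-sparse signals with $\|x\|_2\le\sigma$ has a sharp threshold at $m=C(\sigma)s\log(N/m)$ (Theorem 2).
3) Above each threshold, the MILP is stable under small noise. Below it, no convex objective invariant under signed permutations succeeds, so the ℓ₁ norm is optimal in this class.
4) When $m$ and $s$ are proportional to $N$, the MILP has exactly the Donoho–Tanner threshold for signals below a positive amplitude (Theorem 3).

Our main tool is Gordon's comparison theorem [10], brought to compressed sensing by Rudelson and Vershynin [11]. We use it in the exponential form developed by Stojnic [12] for the linear problem, and apply it to the distance from the integer lattice. The treatment of noise follows Wojtaszczyk's quotient argument [13]. The uniform converse uses a second moment method, as for sparse regression codes [14], together with Frieze's concentration argument [15].

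*Notation:* $[\![\cdot]\!]$ is the entrywise fractional part, and $d(y)$ is the Euclidean distance from $y\in\mathbb R^m$ to $\mathbb Z^m$. The rows of $A$ are $a_j$. The restriction of $h$ to $\mathcal S$ is $h_{\mathcal S}$, and $A_{\mathcal S}$ is the corresponding column submatrix. The scalar $\gamma$ and the vectors $g\in\mathbb R^m$, $\xi\in\mathbb R^N$ are standard Gaussian, independent of each other and of $A$. Logarithms are natural, and $t_+=\max\{t,0\}$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The dimension, sparsity and signal may vary with $m$.

## II. Modulo Compressed Sensing

Let $x\in\mathbb R^N$ and $m\le N$. We observe $z=[\![Ax+n]\!]$, where $n$ is noise. For an objective $f$, consider

$$\min_{w,v}\ f(w)\quad\text{subject to}\quad Aw=z+v,\quad v\in\mathbb Z^m.\tag{$\mathrm P_f$}$$

The choice $f=\|\cdot\|_1$ gives the MILP of [1], denoted (P₁). We say that $f$ *recovers* $x$ if $x$ is the unique minimizing $w$ when $n=0$. We call $f:\mathbb R^N\to\mathbb R\cup\{\infty\}$ *symmetric* if it is invariant under permutations and sign changes of the coordinates.

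The IRSP of order $s$ requires $\|u_{\mathcal S}\|_1<\|u_{\mathcal S^c}\|_1$ whenever $u\ne0$, $Au\in\mathbb Z^m$ and $|\mathcal S|\le s$. It is equivalent to recovery of all $s$-sparse vectors by (P₁) [1]. The following observation shows why amplitude must enter a guarantee for Gaussian matrices.

**Proposition 1.** *No $m\times N$ matrix of rank $m$ satisfies the IRSP of any order $s\ge1$.*

*Proof.* Let $b=(1,0,\dots,0)^T$, and let $v$ be an integer vector nearest to $tAb$. Then $u=tb+A^\dagger(v-tAb)$ satisfies $Au=v$. The second term stays bounded as $t\to\infty$, so eventually $|u_1|>\sum_{i>1}|u_i|$. □

We next collect properties of a folded Gaussian variable.

**Lemma 1.** *The variable $|r\gamma|_{\mathbb T}$ has a nonincreasing density on $[0,\infty)$ and is stochastically nondecreasing in $r>0$. The variable $|r\gamma|_{\mathbb T}/r$ is stochastically nonincreasing in $r$. Moreover,*

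$$\frac{r^2}{1+12r^2}\le\phi(r)\le\min\{r^2,\tfrac1{12}\},\qquad \mathbb E|r\gamma|_{\mathbb T}^4\le10\,\phi(r)^2.\tag{3}$$

*In particular,*

$$\sqrt{\phi(r)}\le\tfrac14\quad\Longrightarrow\quad r\le2\sqrt{\phi(r)}.\tag{4}$$

*Proof.* Put $t=r^2$ and $q=e^{-2\pi^2t}$. By Jacobi's triple product, the density of $r\gamma$ modulo one is

$$\vartheta_t(y)=\prod_{k\ge1}(1-q^{2k})(1+2q^{2k-1}\cos2\pi y+q^{4k-2}),$$

which decreases on $[0,\frac12]$. For $a$ in this interval, the heat equation gives $\partial_t\int_{-a}^a\vartheta_t=\vartheta_t'(a)\le0$. This proves the first monotonicity. Letting $t\to\infty$ shows that $|r\gamma|_{\mathbb T}$ is dominated by the uniform law on $[0,\frac12]$.

Next, $\Pr(|r\gamma|_{\mathbb T}/r\le a)$ equals $\sum_{k\in\mathbb Z}\Pr(|\gamma-k/r|\le a)$ if $a\le1/(2r)$, and equals one otherwise. This is nondecreasing in $r$.

Integration by parts gives $\partial_t\phi=1-\vartheta_t(\frac12)$. Since $\vartheta_t\ge\vartheta_t(\frac12)$, we have $12\phi\ge\vartheta_t(\frac12)$. Hence $\partial_t\phi\ge1-12\phi$, and $1-12\phi\le e^{-12t}\le(1+12t)^{-1}$. This gives the lower bound on $\phi$, and (4) follows.

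Comparison with $r|\gamma|$ and with the uniform law gives the upper bound on $\phi$, and bounds the fourth moment by $\min\{3r^4,1/80\}$. As $1/\phi\le r^{-2}+12$, its ratio to $\phi^2$ is at most $(\sqrt3+12/\sqrt{80})^2<10$. □

We call $\kappa(x)$ the *folded sparsity* of $x$. A *clipping* of $x$ is a vector with entries $\operatorname{sgn}(x_i)\min\{|x_i|,t\}$ for some $t>0$. The number $\min\{|x_i|,t\}$ maximizes $a-a^2/(2t)$ over $[0,|x_i|]$. A clipping therefore has the largest ℓ₁ norm among the vectors in (1) with the same ℓ₂ norm, so the supremum may be restricted to clippings.

**Corollary 1.** *If $\|x\|_0=s\ge1$, then*

$$\max\{s,12\|x\|_1^2\}\le\kappa(x)\le s+12\|x\|_1^2.$$

*If the nonzero entries have equal magnitude and $\|x\|_2=\sigma$, then $\kappa(x)=s\sigma^2/\phi(\sigma)$. Also, $C(\sigma)\ge\max\{2e,24\sigma^2\}$, with $C(\sigma)\to2e$ as $\sigma\to0$ and $C(\sigma)/\sigma^2\to24$ as $\sigma\to\infty$.*

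*Proof.* For the lower bound on $\kappa$, take a small clipping and then $u=x$. The other claims on $\kappa$ follow from $\|u\|_1^2\le s\|u\|_2^2$, (3), and the monotonicity of $r^2/\phi(r)$.

We have $\Lambda(\beta)\le\frac12\log(1+2\beta\sigma^2)$ because $|t|_{\mathbb T}\le|t|$, and $\Lambda(\beta)\le\beta/12$ by Jensen's inequality. These give the lower bounds on $C$. The choices $\beta=(e-1)/(2\sigma^2)$ and $\beta=1/\sigma$ give the two limits. □

Since $\Lambda(0)=0$ and $\Lambda(\beta)=O(\log\beta)$ at infinity, the infimum in (2) is attained at some $\beta_0>0$. Writing $C=C(\sigma)$, stationarity gives

$$D:=\Lambda'(\beta_0)=\frac{2\sigma^2}{C},\qquad\Lambda(\beta_0)-\beta_0D=\frac1C.\tag{5}$$

## III. Distance to the Integer Lattice

Two signals have the same noiseless measurements exactly when their difference $h$ satisfies $d(Ah)=0$. In this section, we bound $d(Ah)$ from below and then construct competing solutions.

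We use two standard results. First, if $W$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{c(W-\mathbb EW)}\le e^{c^2L^2/2}$ for all real $c$. The second is the following.

**Gordon's theorem** [10]. *Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays. Suppose that $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$ for all indices, with equality when $i=i'$. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}+c_{ij})$.*

It extends to the continuous processes below by taking limits along finite subsets that increase to dense sets, first in $j$ and then in $i$.

### A. Lower Bounds

For $r>0$ and a continuous function $p$, define

$$F_r=\min_{\|h\|_2=r}\{d(Ah)+p(h)\},\qquad W_r=\max_{\|h\|_2=r}\{\langle\xi,h\rangle-p(h)\}.$$

We compare $F_r$ with the distance of a single Gaussian vector from the lattice, through inequalities of the form

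$$\mathbb Ee^{-cG}\le e^{\Theta}\,\mathbb Ee^{-c\,d(rg)}\quad\text{for all }c>0.\tag{6}$$

**Lemma 2** (Comparison).

1) *If $p(h)=\sum_i\lambda_i|h_i|$ with $\lambda_i>0$, then $G=F_r$ satisfies (6) with $\Theta=\sum_ie^{-\lambda_i^2/2}/\lambda_i$.*
2) *For any continuous $p$, the variable $G=F_r+\mathbb EW_r$ satisfies (6) with $\Theta=0$.*

*Proof.* For $\|h\|_2=r$ and $\|y\|_2=1$, let

$$X=\langle y,Ah\rangle+r\gamma,\qquad Y=r\langle y,g\rangle-\langle\xi,h\rangle.\tag{7}$$

The covariance of $X$ minus that of $Y$ is $(1-\langle y,y'\rangle)(r^2-\langle h,h'\rangle)$. This is nonnegative and vanishes if $h=h'$ or $y=y'$.

Apply Gordon's theorem with $i=(h,v)$, $v\in\mathbb Z^m$, $j=y$ and $c_{ij}=p(h)-\langle y,v\rangle$. It shows that $F_r+r\gamma$ dominates $d(rg)-W_r$. By independence,

$$\mathbb Ee^{-cF_r}\le\mathbb Ee^{cW_r-c^2r^2/2}\ \mathbb Ee^{-c\,d(rg)}.$$

Part 2 follows because $W_r$ is $r$-Lipschitz in $\xi$.

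For part 1, put $R^2=\sum_i(|\xi_i|-\lambda_i)_+^2$. Then $W_r\le rR$, so $cW_r-c^2r^2/2\le R^2/2$. Finally,

$$\mathbb Ee^{(|\gamma|-\lambda)_+^2/2}\le1+\sqrt{\tfrac2\pi}\int_0^\infty e^{-\lambda^2/2-\lambda t}\,dt\le\exp\!\big(e^{-\lambda^2/2}/\lambda\big).$$

Multiplying over the coordinates gives the claim. □

*Remark 1:* In part 1, $\Theta$ depends on neither $r$ nor $c$. Independence of $r$ matters because $d$ is bounded, so a long vector $h$ gains no extra separation from the lattice. Independence of $c$ lets us read off both typical values and large deviations.

**Lemma 3** (Tail bounds). *Suppose that $G$ satisfies (6). For $\eta\in(0,1)$,*

$$\Pr\big(G\le(1-\eta)\sqrt{m\phi(r)}\big)\le(1+m)\,e^{\Theta-\eta^2m/20}.\tag{8}$$

*For $\sigma>0$, with $C=C(\sigma)$ and a constant $B$ depending only on $\sigma$,*

$$\Pr\big(G\le\sqrt{2m/C}\,\min\{r,\sigma\}\big)\le(1+Bm)\,e^{\Theta-m/C}.\tag{9}$$

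*Proof.* Let $U=d(rg)/\sqrt{m\phi(r)}$. By (3), $U^2$ is an average of $m$ independent nonnegative variables with mean one and second moment at most 10. Chernoff's bound, with $e^{-a}\le1-a+a^2/2$ for $a\ge0$, gives

$$\Pr(U\le1-t)\le\Pr(U^2\le1-t)\le e^{-mt^2/20},\qquad0\le t\le1.$$

For $b=\eta m/10$, it follows that

$$\mathbb Ee^{b(1-U)}\le1+\int_0^1be^{bt-mt^2/20}\,dt\le(1+m)e^{\eta^2m/20}.$$

Markov's inequality and (6) with $c=b/\sqrt{m\phi(r)}$ give (8).

For (9), let $\psi$ be the density of $|\sigma\gamma|_{\mathbb T}$. Since $\psi$ is nonincreasing,

$$\beta^2\Lambda'(\beta)=\sqrt\beta\,e^{\Lambda(\beta)}\int_0^\infty t^2e^{-t^2}\psi(t/\sqrt\beta)\,dt$$

is nondecreasing in $\beta$. Integrating $\Lambda'$ from $\beta_0$ gives, for all $\beta>0$,

$$\Lambda(\beta)\ge B-\beta_0^2D/\beta,\qquad B:=\Lambda(\beta_0)+\beta_0D.$$

For $y>0$, Chernoff's bound with $\beta=\beta_0\sqrt D/y$ now yields

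$$\Pr\big(d(\sigma g)\le y\sqrt m\big)\le e^{m(\beta y^2-\Lambda(\beta))}\le e^{m(2\beta_0\sqrt D\,y-B)}.$$

Thus $V=2\beta_0\sqrt{mD}\,d(\sigma g)$ satisfies $\Pr(V\le t)\le\min\{1,e^{t-mB}\}$, and

$$\mathbb Ee^{-V}=\int_0^\infty e^{-t}\Pr(V\le t)\,dt\le(1+mB)e^{-mB}.$$

Put $q=\min\{r/\sigma,1\}$. By Lemma 1, $d(rg)$ stochastically dominates $q\,d(\sigma g)$. Using (6) with $c=2\beta_0\sqrt{mD}/q$, we obtain

$$\Pr(G\le q\sqrt{mD})\le(1+mB)e^{\Theta+2m\beta_0D-mB}.$$

By (5), this is (9). □

The next lemma passes from the finite set of radii $\mathcal G=\{j/m^3:1\le j\le m^4\}$ to all radii. Its hypothesis on the columns holds w.h.p. when $\log N\le m$, by Gaussian concentration.

**Lemma 4.** *Let $Q(h)=d(Ah)+\sum_i\lambda_i|h_i|$ with all $\lambda_i\ge1$, and suppose that every column of $A$ has norm at most $m$. Let $\Psi(r)$ be $a\sqrt{\phi(r)}$ or $a\min\{r,\sigma\}$, with $a,\sigma>0$ fixed. If $Q(h)\ge\sqrt m\,\Psi(\|h\|_2)$ whenever $\|h\|_2\in\mathcal G$, then*

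$$Q(h)\ge(1-o(1))\sqrt m\,\Psi(\|h\|_2)\quad\text{for all }h,$$

*where the $o(1)$ term depends only on $m$ and $\Psi$.*

*Proof.* Let $r=\|h\|_2>0$. If $1/m\le r\le m$, choose $t\in[1,1+m^{-2}]$ with $tr\in\mathcal G$. Since $\|Ah\|_2\le m\|h\|_1\le mQ(h)$, we have $Q(th)\le(1+2/m)Q(h)$. The claim follows because $\Psi$ is nondecreasing.

If $r>m$, then $Q(h)>m$, which suffices because $\Psi$ is bounded.

If $r<1/m$, choose an integer $k$ with $kr\in[1/m,2/m]$. Subadditivity of $d$ gives $Q(h)\ge Q(kh)/k$, and (3) gives $\Psi(kr)\ge(1-o(1))k\Psi(r)$. Apply the first case to $kh$. □

### B. Competing Solutions

In this subsection and in Sections IV-A and IV-B, we work in the regime

$$m\to\infty,\qquad\ell:=\log(N/m)\to\infty,\qquad\lambda:=\sqrt{2\ell}.\tag{10}$$

The following is a version of the quotient property of Gaussian matrices [13], with the constant that we need.

**Lemma 5.** *Let $\mathcal K=\{w:\|w\|_1\le1,\ \|w\|_\infty\le1/m\}$. There is a deterministic $\lambda'=(1-o(1))\lambda$ such that, w.h.p., $A\mathcal K$ contains the Euclidean ball of radius $\lambda'$ about the origin.*

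*Proof.* Let $\mathcal T\subset\mathcal K$ consist of the vectors with $m$ nonzero entries, each equal to $\pm1/m$. Apply Gordon's theorem to (7) with $r=m^{-1/2}$, $i=y$ and $j=h\in\mathcal T$. As $\mathcal T=-\mathcal T$,

$$\min_{\|y\|_2=1}\max_{h\in\mathcal T}\langle y,Ah\rangle+\frac\gamma{\sqrt m}\quad\text{dominates}\quad\max_{h\in\mathcal T}\langle\xi,h\rangle-\frac{\|g\|_2}{\sqrt m}.$$

The maximum on the right is at least the average of $\max_i|\xi_i|$ over $m$ disjoint blocks of size $\lfloor N/m\rfloor$. This average has mean $(1-o(1))\lambda$ and variance at most $1/m$. Hence, w.h.p., the support function of the compact convex set $A\mathcal K$ is at least $(1-o(1))\lambda$ in every direction. □

**Lemma 6** (Failure criterion). *Assume the event of Lemma 5, and let $\|x\|_0\le m$. Suppose that a clipping $u$ of $x$ satisfies $d(Au)<\lambda'\|u\|_1$. Then some $w\ne x$ in the convex hull of the signed permutations of $x$ satisfies $[\![Aw]\!]=[\![Ax]\!]$. In particular, no symmetric convex $f$ recovers $x$.*

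*Proof.* Let $v$ be an integer vector nearest to $Au$. There are $\theta<1$ and $w'\in\theta\|u\|_1\mathcal K$ with $Aw'=Au-v$. Put $w=x-u+w'$. Then $Aw=Ax-v$, and $w\ne x$ because $\|w'\|_1<\|u\|_1$.

Let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest absolute entries. Since $\|u\|_0\le m$,

$$\|w'\|_{(k)}\le\min\{k/m,1\}\|u\|_1\le\|u\|_{(k)}.$$

The numbers $|u_i|$ and $|x_i-u_i|$ are nondecreasing functions of $|x_i|$ with sum $|x_i|$. Therefore

$$\|w\|_{(k)}\le\|x-u\|_{(k)}+\|u\|_{(k)}=\|x\|_{(k)}\quad\text{for all }k.$$

These inequalities characterize the convex hull of the signed permutations of $x$ [16]. Thus $f(w)\le f(x)$ for every symmetric convex $f$. □

To rule out uniform recovery, we need a sparse vector whose measurements are unusually close to the lattice.

**Lemma 7.** *Fix $\sigma>0$, and let $C,D$ be as in (5). Suppose that $s=o(m)$ and $s\log M\ge m/C$, where $M=\lfloor N/s\rfloor$. For every fixed $D'>D$, w.h.p. there is an $x$ with $s$ nonzero entries, all equal to $\sigma/\sqrt s$, such that $d(Ax)^2\le D'm$.*

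*Proof.* Take $s$ disjoint blocks of $M$ indices. Let $\mathcal X$ consist of the $M^s$ vectors with one entry $\sigma/\sqrt s$ in each block and zeros elsewhere. For $x\in\mathcal X$ and $\mathcal J\subseteq\operatorname{supp}x$, define

$$L_x=\prod_{j=1}^me^{\Lambda(\beta_0)-\beta_0|\langle a_j,x\rangle|_{\mathbb T}^2},\qquad L_{x,\mathcal J}=\mathbb E[L_x\mid A_{\mathcal J}].$$

Let $P_x$ be the law with density $L_x$ relative to that of $A$. Under $P_x$, the rows are independent and identically distributed, and $|\langle a_j,x\rangle|_{\mathbb T}^2$ has mean $D$.

Under $P_x$, let $H_k$ be the relative entropy of $k$ entries of a row, taken within $\operatorname{supp}x$, with respect to the standard Gaussian law. Then $H_0=0$, and $H_s=1/C$ by (5). By the chain rule, $H_{k+1}-H_k$ is the relative entropy of one entry conditioned on $k$ others. Exchangeability and convexity of relative entropy show that this increment is nondecreasing in $k$, as in Han's inequality. Hence

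$$mH_k\le\frac{km}{sC}\le k\log M.$$

Fix $\eta>0$. Let $\mathcal E_x$ be the event that

$$d(Ax)^2\le(D+\eta)m\quad\text{and}\quad L_{x,\mathcal J}\le M^{|\mathcal J|}e^{\eta m}\ \text{ for all }\mathcal J\subseteq\operatorname{supp}x.$$

Under $P_x$, $\log L_{x,\mathcal J}$ is a sum of $m$ independent terms with mean $H_{|\mathcal J|}$ and absolute value at most $\beta_0/4$. Hoeffding's inequality and a union bound over the $2^s=e^{o(m)}$ subsets give $P_x(\mathcal E_x)\to1$. Thus

$$Z=M^{-s}\sum_{x\in\mathcal X}L_x\mathbf 1_{\mathcal E_x}$$

has mean $1-o(1)$.

If the supports of $x$ and $x'$ intersect in $\mathcal J$, then $\mathbb E[L_{x'}\mid A_{\operatorname{supp}x}]=L_{x,\mathcal J}$. Consequently,

$$\mathbb E[L_x\mathbf 1_{\mathcal E_x}L_{x'}]\le M^{|\mathcal J|}e^{\eta m}.$$

Given $x$ and $\mathcal J$, there are at most $M^{s-|\mathcal J|}$ choices of $x'$. Hence $\mathbb EZ^2\le2^se^{\eta m}$, and Cauchy–Schwarz gives $\Pr(Z>0)\ge e^{-2\eta m}$ for large $m$.

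The variable $T=\min_{x\in\mathcal X}d(Ax)$ is $\sigma$-Lipschitz in $A$, and $Z>0$ implies $T\le\sqrt{(D+\eta)m}$. Gaussian concentration therefore forces

$$\mathbb ET\le\sqrt{(D+\eta)m}+2\sigma\sqrt{\eta m}.$$

It also gives $T\le\mathbb ET+\sigma\sqrt{\eta m}$ w.h.p. A sufficiently small $\eta$ completes the proof. □

## IV. Sample Complexity

### A. Recovery of a Given Signal

**Theorem 1** (Weak threshold). *Let $A$ be standard Gaussian, assume (10), and fix $\epsilon\in(0,1)$. Let $x$ be deterministic, with $1\le\|x\|_0\le m$.*

1) *If $m\ge(1+\epsilon)\,2\kappa(x)\log(N/m)$, then w.h.p. (P₁) recovers $x$. Moreover, w.h.p., for all $n$ with $\|n\|_2\le\epsilon\sqrt m/48$, every minimizer $\hat x$ of (P₁) satisfies*
$$\|\hat x-x\|_2\le\frac{24\,\|n\|_2}{\epsilon\sqrt m}.$$
2) *If $m\le(1-\epsilon)\,2\kappa(x)\log(N/m)$, then w.h.p. no symmetric convex $f$ recovers $x$. In particular, (P₁) fails.*

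*Proof.* We first prove sufficiency. Let $\mathcal S$ contain the support of $x$, and define

$$Q_{\mathcal S}(h)=d(Ah)+\|h_{\mathcal S}\|_1+\lambda\|h_{\mathcal S^c}\|_1.$$

On the event of Lemma 5, each $n$ equals $Aw'$ for some $w'$ with $\|w'\|_1\le2\|n\|_2/\lambda$. Since $x+w'$ is feasible, $\|\hat x\|_1\le\|x\|_1+2\|n\|_2/\lambda$.

Put $h=\hat x-x$ and $u_i=\min\{|x_i|,|h_i|\}$. From $|x_i+h_i|\ge|x_i|+|h_i|-2u_i$, we obtain

$$\|h\|_1\le2\|u\|_1+2\|n\|_2/\lambda.$$

Also, $d(Ah)\le\|n\|_2$ and $\|h_{\mathcal S}\|_1\ge\|u\|_1$. Hence

$$Q_{\mathcal S}(h)=d(Ah)+\lambda\|h\|_1-(\lambda-1)\|h_{\mathcal S}\|_1\le(1+\lambda)\|u\|_1+3\|n\|_2.\tag{11}$$

Now take $\mathcal S=\operatorname{supp}x$. By Corollary 1, $|\mathcal S|\le\kappa(x)\le m/(2\ell)$, which also gives $\log N\le m$. For the weights in $Q_{\mathcal S}$, Lemma 2 has

$$\Theta\le|\mathcal S|+m/\lambda=o(m).$$

Apply (8) with $\eta=\epsilon/100$, take a union bound over $\mathcal G$, and use Lemma 4. W.h.p., for all $h$,

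$$Q_{\mathcal S}(h)\ge(1-\epsilon/50)\sqrt{m\phi(\|h\|_2)}.$$

On the other hand, (1) and the monotonicity of $\phi$ give

$$(1+\lambda)\|u\|_1\le(1+\lambda)\sqrt{\kappa(x)\phi(\|h\|_2)}\le\frac{1+1/\lambda}{\sqrt{1+\epsilon}}\sqrt{m\phi(\|h\|_2)}.$$

Since $(1+\epsilon)^{-1/2}\le1-0.29\epsilon$, substitution in (11) yields, for large $m$,

$$\frac\epsilon4\sqrt{m\phi(\|h\|_2)}\le3\|n\|_2.$$

The assumed noise bound makes $\sqrt{\phi(\|h\|_2)}\le1/4$, and (4) gives the error estimate. Taking $n=0$ gives exact recovery.

To prove necessity, choose a clipping $u$ with $\|u\|_1^2\ge(1-\epsilon/2)\kappa(x)\phi(\|u\|_2)$. By (3) and Chebyshev's inequality, w.h.p.

$$d(Au)^2\le(1+o(1))\,m\phi(\|u\|_2)\le(1+o(1))\frac{1-\epsilon}{1-\epsilon/2}\,\lambda^2\|u\|_1^2.$$

Lemmas 5 and 6 complete the proof. □

*Remark 2:* By Corollary 1, the threshold is asymptotic to $2s\log(N/m)$ when $\|x\|_1^2\ll s$, and to $24\|x\|_1^2\log(N/m)$ when $\|x\|_1^2\gg s$. Thus, for strong signals, the ℓ₁ norm replaces the support size as the measure of difficulty. The experiments in [1] use matrix entries of variance $1/m$, which amounts to replacing $x$ by $x/\sqrt m$. In that normalization, the second threshold reads $m\sim\|x\|_1\sqrt{24\log(N/m)}$.

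### B. Uniform Recovery

**Theorem 2** (Strong threshold). *Let $A$ be standard Gaussian, assume (10), and fix $\sigma>0$ and $\epsilon\in(0,1)$. For an integer $1\le s\le N$, let $\Sigma=\{x:\|x\|_0\le s,\ \|x\|_2\le\sigma\}$.*

1) *If $m\ge(1+\epsilon)\,C(\sigma)s\log(N/m)$, then w.h.p. (P₁) recovers every $x\in\Sigma$. Moreover, w.h.p., for all $x\in\Sigma$ and all $n$, every minimizer $\hat x$ of (P₁) satisfies*
$$\min\{\|\hat x-x\|_2,\sigma\}\le\frac{9\sqrt{C(\sigma)}\,\|n\|_2}{\epsilon\sqrt m}.$$
2) *If $m\le(1-\epsilon)\,C(\sigma)s\log(N/m)$, then w.h.p. there is an $x\in\Sigma$ that no symmetric convex $f$ recovers.*

*Proof.* In part 1, we again have $s=o(m)$, $\log N\le m$, and $\Theta=o(m)$ for every $Q_{\mathcal S}$ with $|\mathcal S|=s$. Further,

$$\log\binom Ns\le s\ell+s\log\frac{em}s\le\frac m{(1+\epsilon)C}+o(m).$$

The bound (9) thus survives a union over all such $\mathcal S$ and all radii in $\mathcal G$. By Lemma 4, w.h.p., for all $\mathcal S$ and $h$,

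$$Q_{\mathcal S}(h)\ge(1-o(1))\sqrt{2m/C}\,\min\{\|h\|_2,\sigma\}.$$

Inequality (11) holds for all $x$ and $n$ on the event of Lemma 5. For $x\in\Sigma$, the vector $u$ there is $s$-sparse and has $\|u\|_2\le\min\{\|h\|_2,\sigma\}$. Therefore

$$(1+\lambda)\|u\|_1\le\frac{1+1/\lambda}{\sqrt{1+\epsilon}}\sqrt{2m/C}\,\min\{\|h\|_2,\sigma\}.$$

For large $m$, these bounds give $\frac\epsilon4\sqrt{2m/C}\min\{\|h\|_2,\sigma\}\le3\|n\|_2$, which proves part 1.

For part 2, we may reduce $s$ to $\lceil m/((1-\epsilon)C\ell)\rceil$. Then $s=o(m)$, and $s\log\lfloor N/s\rfloor\ge s\ell\ge m/C$ for large $m$. Apply Lemma 7 with $D'=(1+\epsilon)D$. W.h.p. it supplies an $x\in\Sigma$ with $\|x\|_1=\sigma\sqrt s$ and

$$d(Ax)^2\le(1+\epsilon)\frac{2\sigma^2m}C\le(1-\epsilon^2)\lambda^2\|x\|_1^2.$$

Lemmas 5 and 6, with $u=x$, finish the proof. □

*Remark 3:* Quadratic growth in $\sigma$ persists even if the convex objective is not symmetric and is chosen after seeing $A$, but not $z$. Suppose that $s\le m\le(1-\epsilon)8\sigma^2s\ell$, and assume the event of Lemma 5. Let $x$ maximize $f$ over the finitely many vectors with $s$ nonzero entries $\pm\sigma/\sqrt s$. For large $m$, we have $d(Ax)\le\sqrt m/2<\lambda'\|x\|_1$. Lemma 6 gives a feasible $w\ne x$ in the convex hull of these vectors. Then $f(w)\le f(x)$, so $f$ does not recover $x$.

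### C. Proportional Dimensions

We now drop (10). For $\rho\in(0,1)$, define

$$\delta_0(\rho)=\min_{\tau\ge0}\big\{\rho(1+\tau^2)+(1-\rho)\,\mathbb E(|\gamma|-\tau)_+^2\big\}.\tag{12}$$

The minimizer $\tau$ is positive, and $\rho<\delta_0<1$. Suppose that $\|x\|_0/N\to\rho$ and $m/N\to\delta$. Basis pursuit on the unfolded data $Ax$ recovers $x$ w.h.p. if $\delta>\delta_0$, and fails w.h.p. if $\delta<\delta_0$ [8], [9].

**Theorem 3** (No loss at small amplitude). *For each $\rho\in(0,1)$, there is a $\sigma_0>0$ with the following property. Let $A$ be standard Gaussian and $x$ deterministic, with $\|x\|_0/N\to\rho$, $m/N\to\delta\in(0,1)$ and $\|x\|_2\le\sigma_0$. Then (P₁) recovers $x$ w.h.p. if $\delta>\delta_0(\rho)$, and fails w.h.p. if $\delta<\delta_0(\rho)$.*

*Proof.* Failure of basis pursuit implies failure of (P₁), so assume $\delta>\delta_0$. By symmetry, take $x\ge0$, and write $s=\|x\|_0$. Call $h\ne0$ *bad* if $d(Ah)=0$ and $\|x+h\|_1\le\|x\|_1$. We must show that w.h.p. no bad vector exists.

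We first restrict its norm. Since basis pursuit succeeds w.h.p., a bad $h$ has $Ah\in\mathbb Z^m\setminus\{0\}$. Also, $\|A\|=O(\sqrt m)$ w.h.p., so $\|h\|_2\ge1/m$.

Choose $\lambda_0\ge1$ with $e^{-\lambda_0^2/2}\le\rho/100$. With all weights equal to $\lambda_0$, Lemma 2 has $\Theta\le m/100$ for large $N$. By (8) with $\eta=1/2$ and Lemma 4, w.h.p., for all $h$,

$$d(Ah)+\lambda_0\|h\|_1\ge\tfrac13\sqrt{m\phi(\|h\|_2)}.$$

A bad $h$ has $\|h\|_1\le2\|x\|_1\le2\sigma_0\sqrt m$. If $\sigma_0\le1/(24\lambda_0)$, then (4) gives $\|h\|_2\le r_0:=12\lambda_0\sigma_0$.

For $r\le2r_0$, take $p(h)=\tau(\|x+h\|_1-\|x\|_1)$, with $\tau$ from (12). Put $m_0=\delta_0N$ and $\mu=\sqrt{m_0}/r$. For any $\zeta\in[-1,1]^N$, the inequality $\|x+h\|_1\ge\langle\zeta,x+h\rangle$ gives

$$\begin{aligned}W_r&\le r\|\xi-\tau\zeta\|_2+\tau\sum_i(1-\zeta_i)x_i\\&\le\frac r{2\sqrt{m_0}}\Big(m_0+\sum_i\big[(\xi_i-\tau\zeta_i)^2+2\mu\tau(1-\zeta_i)x_i\big]\Big).\end{aligned}$$

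Start with $\zeta_i=1$ on the support, and let $\zeta_i$ minimize $|\xi_i-\tau\zeta_i|$ elsewhere. The last sum then has mean $m_0+o(N)$, independently of $r$. Now reset $\zeta_i$ to zero at each support index with $\xi_i\le-\mu x_i$. Each reset changes the sum by $2\tau(\xi_i+\mu x_i)-\tau^2\le-\tau^2$.

At least $s/2$ support entries satisfy $x_i\le\sigma_0\sqrt{2/s}$. If $\sigma_0\le\sqrt\rho/8$, these have $\mu x_i\le1/(4r)$ for large $N$. Hence, uniformly in $r$,

$$\mathbb EW_r\le r\sqrt{m_0}\Big(1+o(1)-\frac{\rho\tau^2}4\Pr\big(\gamma\ge\tfrac1{4r}\big)\Big).$$

By comparison,

$$\frac{\sqrt{\phi(r)}}r\ge\frac{\phi(r)}{r^2}\ge1-\mathbb E\big[\gamma^2\mathbf 1_{\{|\gamma|>1/(2r)\}}\big].$$

As $r\to0$, the last expectation is negligible relative to $\Pr(\gamma\ge1/(4r))$. We can therefore choose $\sigma_0$, depending only on $\rho$, so that $\mathbb EW_r\le(1+o(1))\sqrt{m_0\phi(r)}$ uniformly over $r\le2r_0$.

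Fix $\eta>0$ with $(1-\eta)\sqrt\delta>\sqrt{\delta_0}$. By part 2 of Lemma 2 and (8), there is a constant $c>0$ such that, w.h.p., $F_r\ge cr\sqrt m$ for every $r\in\mathcal G$ with $r\le2r_0$.

A bad $h$ has $d(Ah)+p(h)\le0$, and this function of $h$ is $O(\sqrt m)$-Lipschitz. Rescaling $h$ to the next radius $r\in\mathcal G$ gives $F_r\le O(m^{-5/2})$ with $1/m\le r\le2r_0$. This contradicts $F_r\ge cm^{-1/2}$. □

*Remark 4:* If $\|x\|_2=\sigma_0$, a positive fraction of the measurements lie outside $[-\frac12,\frac12]$, and the number of periods they span grows without bound. Theorem 3 shows that these folds do not move the threshold, in qualitative agreement with the low variance experiments of [1]. Some amplitude bound is necessary: for $\delta<1$, the feasible point $A^\dagger z$ has ℓ₁ norm $O(\sqrt N)$ w.h.p., whatever the signal.

## V. Conclusions

We determined the weak and strong thresholds of the modulo-CS MILP for Gaussian matrices with $m/N\to0$. The same thresholds give stability under small noise, and no symmetric convex objective improves them. Although folding costs only one measurement for identifiability [1], its cost for ℓ₁ recovery grows quadratically with the amplitude at a fixed matrix variance. For proportional dimensions, the threshold is unchanged up to a positive amplitude.

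These results are asymptotic and concern the minimizers of the MILP, not the time needed to compute them. We have not determined the largest admissible $\sigma_0$ in Theorem 3, the proportional threshold beyond it, or the thresholds for non-Gaussian matrices.
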